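# Tight Complexity Bounds for the Expansion Planning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**
Operators of gas and water networks add capacity by laying new pipes alongside existing ones. In the split-pipe model, finding the cheapest such expansion is a linear program on a tree and a nonconvex problem once the network contains a cycle. This paper determines how much harder the cycles make it. We assume that the exponent of the potential loss function is a fixed integer $\alpha\ge2$, which covers the Weymouth equation, and that the piecewise linear pipe costs are part of the input. An instance of encoding length $N$ with circuit rank $k\ge1$ and $\ell$ dead ends can then be solved exactly in time $N^{O(k\log(2+\ell/k))}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor. In particular, for a single cycle, time $N^{O(\log N)}$ suffices and, under the same hypothesis, time $N^{o(\log N)}$ does not. Without any complexity assumption, we construct single-cycle instances with $N^{\Omega(\log N)}$ local minima. Spatial branch-and-bound based on the convex envelope of each pipe needs as many leaves to reach an absolute gap of one on these instances.

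**Keywords** Expansion planning of energy networks · Circuit rank · Parametric optimization · Exponential Time Hypothesis

**Mathematics Subject Classification** 90C26 · 90C35 · 90C60

## 1 Introduction

The expansion planning problem (see Sect. 2) asks for the cheapest way to lower the resistances of the pipes in a network so that a given demand can be served. Its only nonlinear term is the potential loss $y\operatorname{sgn}(x)|x|^\alpha$ of a pipe with flow $x$ and resistance $y$. Lenz and Serrano [14] derived the convex envelope of this term and showed that it speeds up spatial branch-and-bound considerably.

One of their test sets is graded by the *circuit rank* $k=|\mathcal A|-|\mathcal V|+1$. They observe that instances tend to become harder as $k$ grows, and they attribute this to the more complex patterns of flow directions. In this paper, we ask how the difficulty depends on $k$ in the worst case.

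There is an obvious guess. The flow has only $k$ degrees of freedom, and fixing them leaves a linear program, so one expects polynomial time for every fixed $k$. Under the Exponential Time Hypothesis (ETH), this is false already for $k=1$, even if all flow directions are known. The cause is the *dead ends*, that is, the nodes of degree one. The pipes that lead to them carry fixed flows and need no convexification, yet their number $\ell$ enters the exponent of the running time.

**Contributions** Let $\alpha\ge2$ be a fixed integer, let $k\geq1$, and let $N$ be the encoding length of an instance, including its cost functions.

(i) We compute the optimal value and an optimal flow exactly in time $N^{O(k\log(2+\ell/k))}$ (Theorem 4.1). For fixed $k$, this is quasi-polynomial, and it is polynomial if $\ell$ is bounded as well.

(ii) We prove that, under ETH, the exponent is optimal up to a constant factor for every $k$ and $\ell$ for which it exceeds a fixed constant. If $\ell$ is unrestricted, every fixed $k$ requires time $N^{\Omega(k\log N)}$ (Theorem 5.1). Thus the single-cycle problem is not in $\mathcal P$ under ETH, and it is not $\mathcal{NP}$-hard unless all of $\mathcal{NP}$ is solvable in quasi-polynomial time.

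(iii) We show unconditionally that a single cycle can produce $N^{\Omega(\log N)}$ local minima. As many boxes are needed to certify an absolute gap of one with the envelopes of the individual pipes (Proposition 6.1).

**Outline** Sect. 2 states the model, and Sect. 3 collects the tools that we need. Sect. 4 develops the algorithm, and Sect. 5 proves the matching lower bound. In Sect. 6, we turn to local minima and spatial branch-and-bound. Sect. 7 concludes.

## 2 Expansion Planning Problem

*Model formulation* We use the split-pipe model of [13, 14]. Let $\mathcal G=(\mathcal V,\mathcal A)$ be a connected directed graph, possibly with parallel arcs, and let $b\in\mathbb Q^{\mathcal V}$ be a balanced demand vector. Write $g(x)=\operatorname{sgn}(x)|x|^\alpha$.

The resistance of pipe $a$ can be chosen in $[\underline y_a,\overline y_a]$, where $0<\underline y_a\le\overline y_a$. If the two bounds coincide, the pipe cannot be expanded. The cost is given by the *efficient frontier* $C_a$, a convex, decreasing, piecewise linear function with $C_a(\overline y_a)=0$. With flows $x$ and potentials $\pi$, the problem is

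$$\min_{x,y,\pi}\ \sum_{a\in\mathcal A}C_a(y_a)$$

subject to

$$\pi_v-\pi_w=y_a\,g(x_a)\qquad\forall a=(v,w)\in\mathcal A,\tag{1a}$$

$$\sum_{a\in\delta^+(v)}x_a-\sum_{a\in\delta^-(v)}x_a=b_v\qquad\forall v\in\mathcal V,\tag{1b}$$

$$\underline x\le x\le\overline x,\qquad\underline y\le y\le\overline y,\qquad\underline\pi\le\pi\le\overline\pi.\tag{1c}$$

In [14], each $C_a$ is written with a cost variable and linear inequalities, which is equivalent.

*Conventions* All data are rational and finite, and each $C_a$ is given by its breakpoints. The ends of the domain of a piecewise linear function count as breakpoints. Unless stated otherwise, $\alpha\ge2$ is a fixed integer, and hidden constants depend only on $\alpha$. Logarithms are binary, and for $k\ge1$ we put
$$\lambda:=2+\ell/k.$$
The *decision problem* asks whether (1) has a solution whose cost is at most a given rational number.

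On trees, Problem (1) is a linear program, which goes back to Karmeli et al. [10]. For networks with cycles, Alperovits and Shamir [1] combine the linear program for fixed flows with a local search over the flows, and Eiger et al. [5] branch in the space of flows. Lenz and Becker [13] compare formulations and study their nonconvexity. Variants with discrete decisions are known to be $\mathcal{NP}$-hard, for example with discrete diameters [22] or with switches [7]. The closest positive result that we know is due to Labbé et al. [12], who use real algebraic geometry to validate gas bookings on a single cycle in polynomial time; their resistances are fixed. We are not aware of an earlier complexity classification of (1) for bounded circuit rank.

## 3 Preliminaries on Parametric Problems

Quasi-polynomial bounds are familiar from parametric shortest paths. Gusfield [8] showed that the value function has $n^{O(\log n)}$ pieces on a graph with $n$ nodes, and Nikolova et al. [18] used this bound to optimize a nonlinear objective. Matching examples are due to Carstensen [4], Mulmuley and Shah [17], and Gajjar and Radhakrishnan [6]. Our construction in Sect. 5.1 shares with [6, 17] a recursion in which each level uses three copies of the previous one. Their examples do not transfer, since the number of pieces for shortest paths is polynomial at bounded treewidth, see [6]. Moreover, a large number of pieces does not by itself imply a lower bound on the running time.

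We also borrow the idea of encoding many discrete choices at separated scales of one real variable. It underlies the hardness proofs of Pardalos and Vavasis [19] and Matsui [15] for a single nonconvex term, which allow general linear constraints. Our algorithm follows Megiddo's principle [16] of simulating a parallel computation on unknown parameters. For this, we need the following result.

**Theorem 3.1** [3, Chaps. 13 and 14], [21] *Let $M$ integer polynomials in $r$ variables be given, of degree at most $d$, where $d\geq2$, and with coefficients of at most $\tau$ bits. They realize $(Md)^{O(r)}$ sign vectors, and these can be listed in time $(Md)^{O(r)}\tau^{O(1)}$. Within the same time bound, one can compute the infimum of a coordinate over a set defined by sign conditions on these polynomials, and a minimizer if one exists, as real algebraic numbers.*

**Definition 3.1** A *parametric computation* on an unknown vector $\theta$ proceeds in *rounds*. In each round, it uses the answers received so far to write down $N^{O(1)}$ polynomials in $\theta$, and it is told their signs. A *cell* is the set of all $\theta$ that produce a given sequence of answers.

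By the *generators* of a polyhedron, we mean points and rays that span it, written in homogeneous coordinates.

**Proposition 3.1** *Let a polyhedron in a space of fixed dimension be given by $N^{O(1)}$ inequalities or generators whose entries are polynomials in $\theta$. A constant number of rounds suffices to pass from one description to the other, to project out coordinates, and to delete redundant generators. Every polynomial that occurs is an expression of constant size in the given entries.*

**Proof** After homogenization, we deal with a cone $\{z\in\mathbb R^d:Az\le0\}$. Intersecting it with each orthant shows that it is generated by vectors that are, up to sign, cofactor vectors of $d-1$ rows taken from $A$ and the identity matrix. We keep those candidates that satisfy $Az\le0$. Polarity gives the reverse conversion, and a projection deletes coordinates of the generators. By Carathéodory's theorem and Cramer's rule, the signs of the minors of the generator matrix determine whether a generator lies in the cone spanned by any given set of the others. Hence redundant generators can be deleted one at a time without further rounds. $\square$

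ETH asserts that, for some $\varepsilon>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$. The sparsification lemma and the textbook reduction to Subset Sum give the following consequence.

**Theorem 3.2** [9] *Under ETH, there is a constant $c>0$ such that Subset Sum with $n$ positive integers, where the integers and the target have at most $2n$ bits, cannot be solved in time $O(2^{cn})$.*

## 4 Solving Problem (1) for Bounded Circuit Rank

We first move all nonlinearity into $O(k)$ parameters. We then solve the remaining convex problem by a parametric computation with $O(\log\lambda)$ rounds.

### 4.1 Reduction to a Tree

Choose a spanning tree of $\mathcal G$. Let $\theta$ consist of the flows on the $k$ remaining arcs and the potentials at their tails. Then $\theta$ has at most $2k$ coordinates, and by (1b) every flow is an affine function of $\theta$.

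Detach each of the $k$ arcs from its tail and attach it to a new copy of that node. The potentials of the tail and of its copies are prescribed by $\theta$. Next, replace each node of degree greater than three by a path of copies, joined by arcs with zero flow and zero cost. This yields a tree $T$ with maximum degree at most three and at most $\ell+2k$ leaves.

We postpone the flow bounds and the bounds on the potentials in $\theta$ to Sect. 4.4. For fixed $\theta$, what remains is

$$\min\Big\{\sum_{a=(v,w)\in T}\phi_a(\pi_v-\pi_w)\ :\ \pi_v\in I_v\text{ for all }v\in T\Big\}.\tag{2}$$

Here $I_v$ is $[\underline\pi_v,\overline\pi_v]$ or a single coordinate of $\theta$. If $x_a\ne0$, then $\phi_a(z)=C_a(z/g(x_a))$, with value $+\infty$ outside the domain. If $x_a=0$, then $\phi_a$ is the indicator function of $\{0\}$. Each $\phi_a$ is convex and piecewise linear.

### 4.2 Decomposition into Clusters

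A *strand* is a maximal path of $T$ whose inner nodes have degree two. There are $O(\ell+k)=O(k\lambda)$ strands. A *cluster* is a subtree that is a union of strands and shares at most two nodes, its *boundary*, with the other strands. The following decomposition is of the kind used for top trees [2].

**Proposition 4.1** *The tree $T$ can be partitioned into $O(k)$ clusters, each of which is obtained from single strands by $O(\log\lambda)$ levels of merges. A merge forms a cluster from two or three clusters that meet at one node.*

**Proof** Regard the strands as edges. A cluster with $w\ge2$ strands has a centroid $v^*$, at which every branch has at most $(w+1)/2\le3w/4$ strands. If the cluster has at most one boundary node, we split it into its branches at $v^*$. Otherwise, we split it at the node closest to $v^*$ on the path between the two boundary nodes. In both cases, all branches are clusters.

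Only one branch can have more than $3w/4$ strands, namely the one that contains $v^*$ when the split node differs from $v^*$. This branch has a single boundary node, so it is next split at its own centroid. Hence two successive splits reduce the size by a factor of at least $4/3$.

Apply this recursively, starting from $T$. Each strand lies in at most two clusters whose size is in $((4/3)^i\lambda,(4/3)^{i+1}\lambda]$, so there are $O(k(3/4)^i)$ such clusters. Summing over $i\ge0$ shows that $O(k)$ clusters have more than $\lambda$ strands. Therefore the maximal clusters with at most $\lambda$ strands number $O(k)$, and the recursion below them has depth $O(\log\lambda)$. $\square$

### 4.3 Properties of the Cluster Cost

For a cluster $Q$, let $W_Q$ be the optimal value of (2) restricted to $Q$, as a function of the boundary potentials. Its epigraph is a polyhedron in at most three dimensions. We show that it has few vertices for each fixed $\theta$.

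The optimal cost of a subtree as a function of *one* potential is built from the $\phi_a$ and the indicator functions of the $I_v$ by sums and infimal convolutions, cf. [11]. Neither operation produces more breakpoints than its operands have together. Such a function therefore has $O(N)$ breakpoints.

Now let $v_0,\dots,v_L$ be the path between two boundary nodes. Let $H_i(\pi_{v_i})$ be the optimal cost of the subtrees that hang off the path at $v_i$, plus the indicator function of $I_{v_i}$. The $H_i$ have $O(N)$ breakpoints in total.

For a breakpoint $\beta$ of $H_i$, fix $\pi_{v_i}=\beta$. The problem then separates into the part from $v_0$ to $v_i$, including $H_i$, and the rest. Denote their optimal costs by $W^-_{i,\beta}(p)$ and $W^+_{i,\beta}(p')$, where $p=\pi_{v_0}$ and $p'=\pi_{v_L}$.

**Proposition 4.2** *Every vertex of the epigraph of $W_Q$ has the form*
$$\big(p,\ p',\ W^-_{i,\beta}(p)+W^+_{i,\beta}(p')\big),\tag{3}$$
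*where $p$ is a breakpoint of $W^-_{i,\beta}$ and $p'$ is a breakpoint of $W^+_{i,\beta}$. All points (3) lie in the epigraph, and there are $O(N^3)$ of them.*

**Proof** The last sentence follows from the definitions and the counts above. Take a vertex and optimal potentials for it. Suppose that no $\pi_{v_i}$ is a breakpoint of $H_i$. Then adding the same small number, of either sign, to all $\pi_{v_i}$ changes the cost affinely. The vertex would be the midpoint of two other points of the epigraph, a contradiction.

Hence $\pi_{v_i}=\beta$ for some $i$ and some breakpoint $\beta$ of $H_i$, and the vertex has the form (3). If $p$ were not a breakpoint of $W^-_{i,\beta}$, moving $p$ alone would give the same contradiction. The argument for $p'$ is identical. $\square$

A strand may contain many pipes, but it needs no further splitting.

**Proposition 4.3** *The vertices of the epigraphs of all single strands can be computed in a constant number of rounds, using polynomials of degree and coefficient length $N^{O(1)}$.*

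**Proof** We treat both ends of a strand as boundary nodes and project afterwards if necessary. In the first round, we ask for the signs of the flows. After that, each $g(x_a)$ is a polynomial in $\theta$, and so are the breakpoints of $\phi_a$. The slopes of $\phi_a$ have the form $r/g(x_a)$ with constant $r$. In the second round, we sort all these slopes together with their negatives.

On a strand, $H_i$ is the indicator function of $I_{v_i}$. Thus $W^\pm_{i,\beta}$ arises from the indicator function of $\{\beta\}$ by alternating two operations: infimal convolution with some $\phi_a$, reflected if the orientation requires it, and restriction to some $I_v$. Neither operation creates a new slope.

Let $s$ differ from all the slopes, and let $z_a(s)$ be the minimizer of $\phi_a(z)-sz$. For the current function $W$, consider the minimizer of $W(z)-sz$. A convolution adds $z_a(s)$ to it, and a restriction with nonempty result moves it to the nearest point of $I_v$. Every breakpoint is such a minimizer for some $s$. Consequently, every breakpoint that ever occurs is an end of some $I_v$ plus the sum of the $z_a(s)$ over a subpath.

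Only $O(N)$ values of $s$ need to be distinguished, so there are $N^{O(1)}$ such expressions. In the third round, we compare all of them with the ends of all $I_v$. This determines the entire course of the recursion, including whether a domain becomes empty.

In each step, the value at a breakpoint is an earlier value plus either a constant or a slope times a difference of breakpoints. All values are therefore polynomials of the claimed size divided by the product of the nonzero $|g(x_a)|$. We form the points (3), add the vertical ray, and delete redundant generators by Proposition 3.1. $\square$

### 4.4 Solution to Problem (1)

**Theorem 4.1** *Let $\alpha\ge2$ be a fixed integer. For instances with circuit rank $k\ge1$ and $\ell$ dead ends, one can decide the feasibility of (1), and compute the optimal value and the flow of an optimal solution as real algebraic numbers, in time*
$$N^{O(k\log(2+\ell/k))}.$$

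**Proof** We compute the vertices of the epigraph of $W_Q$ for all clusters from Proposition 4.1, one level at a time. The single strands are handled by Proposition 4.3.

A merge involves at most three potentials, the costs of at most three parts, and their total. We convert the epigraphs of the parts to inequalities and add the inequality for the total cost. We then pass to generators, project, and delete redundant generators. By Proposition 3.1, all merges of one level together take a constant number of rounds. By Proposition 4.2, each resulting list again has only $O(N^3)$ members.

Each level multiplies the degrees of the polynomials, and the logarithms of the $\ell_1$-norms of their coefficient vectors, by at most a constant. After $O(\log\lambda)$ levels, both have grown by a factor $\lambda^{O(1)}$, so they remain $N^{O(1)}$.

We now follow this computation for all $\theta$ simultaneously. By Theorem 3.1, a round splits each cell into $N^{O(k)}$ cells, which can be listed in time $N^{O(k)}$. After $O(\log\lambda)$ rounds, there are $N^{O(k\log\lambda)}$ cells.

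On each final cell, we have inequality descriptions of the epigraphs of the $O(k)$ top clusters. We minimize the sum of their costs subject to these inequalities, the sign conditions of the cell, and the postponed bounds on $\theta$. The variables are $\theta$, the $O(k)$ boundary potentials, the $O(k)$ costs and their sum. By Theorem 3.1, this takes time $N^{O(k)}$. The feasible set of (1) is compact, so if it is nonempty, the least of these infima is attained and is the optimal value. $\square$

## 5 A Matching Lower Bound

We construct a pipeline of moderate length whose cost, as a function of its throughput, measures the distance to a very large set. We first do this in an abstract model, then realize the model by pipes, and finally encode Subset Sum.

### 5.1 Chain Programs

**Definition 5.1** A *chain program* of length $L$ is a function
$$J(t,u)=t^2+t\sum_{j=0}^Lw_ju_j+\sum_{j=0}^LH_j(u_j)+\sum_{j=1}^L\psi_j(u_j-u_{j-1})$$
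of $t\in\mathbb R$ and of variables $|u_j|\le B_j$. Here $B_j>0$, and $H_j,\psi_j:\mathbb R\to\mathbb R$ are convex and piecewise linear. Its *value* $G(t,z,z')$ is the minimum over $u$ with $u_0=z$ and $u_L=z'$.

Multiplying all $u_j$ by the same nonzero constant yields another chain program. So does joining several chain programs in series, with positive weights that sum to one.

**Definition 5.2** Nonempty finite sets $E_1,\dots,E_m\subset\mathbb Q$ are *separated*, with parameters $0<h_j\le R_j$, if $E_j\subseteq[-R_j,R_j]$, distinct elements of $E_j$ differ by at least $h_j$, and $R_{j+1}\le10^{-5}h_j$.

**Proposition 5.1** *Let $E_1,\dots,E_m$ be separated, and let $S=E_1+\dots+E_m$. In time polynomial in $3^m$ and the input length, one can construct a chain program of length $2\cdot3^m-1$ such that*
$$G(t,0,0)=\operatorname{dist}(t,S)^2\quad\text{if }\operatorname{dist}(t,S)\le h_m/100,$$
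*and $G(t,0,0)\ge(h_m/200)^2$ otherwise.*

**Proof** Put $h_0=10^5R_1$, $\tau_j=h_j/100$, $S_0=\{0\}$ and $S_j=S_{j-1}+E_j$. We construct chain programs whose values $G_j$ have the following properties for all $|z|,|z'|\le\tau_j/10$.

(a) If $t-r\in S_j$ and $|r|\le\tau_j$, then
$$G_j(t,z,z')\ge r^2-\tfrac14(z+z')r+\tfrac14h_j|z-z'|,$$
with equality if $z=z'$.

(b) If $\operatorname{dist}(t,S_j)>\tau_j$, then $G_j(t,z,z')\ge\tau_j^2/4$.

The claim is the case $j=m$, $z=z'=0$. For $j=0$, the chain program $G_0=t^2-\frac14(z+z')t+\frac14h_0|z-z'|$ of length one satisfies (a) and (b).

*The recursion.* Let $j\ge1$. Put $H(u)=\max_{e\in E_j}(2eu-e^2)$. Let $\psi$ interpolate the square function linearly at the points of $E_j\cup\{\pm8R_j\}$, with its outer pieces continued linearly. Define $G_j(t,z,z')$ as the minimum of

$$\begin{aligned}&\tfrac13G_{j-1}\big(t,-\tfrac92z,-\tfrac92v\big)+\tfrac13G_{j-1}(t,12u,12u')+\tfrac13G_{j-1}\big(t,-\tfrac92v',-\tfrac92z'\big)\\&\qquad+\tfrac18\big(H(u)+H(u')\big)+\tfrac38\big(\psi(u-v)+\psi(u'-v')\big)\end{aligned}\tag{4}$$

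over $|v|,|v'|\le\tau_j/10$ and $|u|,|u'|\le2R_j$. The end values passed to $G_{j-1}$ are admissible, because $24R_j\le\tau_{j-1}/10$.

This is the value of a chain program that passes through $z,v,u,u',v',z'$ in this order. Its length satisfies $L_j=3L_{j-1}+2$, which gives $L_j=2\cdot3^j-1$. Each level rescales the earlier data by constants, so the size bound holds.

We need two properties of $\psi$. Its slopes on the two sides of $e\in E_j$ differ from $2e$ by at least $h_j$, so
$$\psi(e+\delta)-e^2-2e\delta\ge h_j|\delta|\qquad\text{for all }\delta.\tag{5}$$
Between consecutive interpolation points $e^-<e^+$, we have $\psi(s)=s^2+(s-e^-)(e^+-s)$. If $|s|\le3R_j$, an interpolation point $e$ nearest to $s$ lies in $E_j$. For this $e$ and $\delta=s-e$, we obtain
$$\psi(e+\delta)-e^2-2e\delta\ge2\delta^2.\tag{6}$$

*A lower bound for (4).* Suppose that $t-F\in S_{j-1}$ and $|F|\le\tau_{j-1}$. By (a) for $j-1$, the first term of (4) is at least
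$$\tfrac13F^2+\tfrac38(z+v)F+\tfrac38h_{j-1}|z-v|\ \ge\ \tfrac13F^2+\tfrac34vF+\tfrac13h_{j-1}|z-v|.$$
The third term is bounded in the same way. The second term is at least $\frac13F^2-(u+u')F+h_{j-1}|u-u'|$. Put $\mu=|z-v|+|u-u'|+|v'-z'|$. Then (4) is at least
$$\tfrac12\big(\Phi(v,u)+\Phi(v',u')\big)+\tfrac13h_{j-1}\mu,\tag{7}$$
with equality if $\mu=0$, where
$$\Phi(v,u)=F^2-2uF+\tfrac32vF+\tfrac14H(u)+\tfrac34\psi(u-v).$$
For any $e\in E_j$, write $r=F-e$ and $\delta=u-v-e$. Substituting $H(u)\ge2eu-e^2$ gives
$$\Phi(v,u)\ge r^2-\tfrac12vr-2\delta r+\tfrac34\big(\psi(e+\delta)-e^2-2e\delta\big).\tag{8}$$

*Proof of (a).* Write $t=s+e+r$ with $s\in S_{j-1}$ and $e\in E_j$, and let $F=e+r$. Then $|F|\le2R_j\le\tau_{j-1}$. By (5), (8) and $|r|\le h_j/100$,
$$\Phi(v,u)\ge r^2-\tfrac12vr+\tfrac12h_j|\delta|.$$
The same holds for $(v',u')$ with $\delta'=u'-v'-e$. Replacing $v+v'$ by $z+z'$ costs at most $\frac14|r|\mu$ in (7), and $\frac13h_{j-1}-\frac14|r|\ge\frac14h_j$. Hence (4) is at least
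$$r^2-\tfrac14(z+z')r+\tfrac14h_j\big(|\delta|+|\delta'|+\mu\big).$$
The triangle inequality gives $|\delta|+|\delta'|+\mu\ge|z-z'|$, which proves the bound.

If $z=z'$, choose $v=v'=z$ and $u=u'=z+e$. Then $\mu=\delta=\delta'=0$. Moreover, $e$ is the point of $E_j$ nearest to $u$, so $H(u)=2eu-e^2$. Thus equality holds throughout.

*Proof of (b).* First let $\operatorname{dist}(t,S_{j-1})>\tau_{j-1}$. On the admissible ranges, $H\ge-5R_j^2$ and $\psi\ge0$. By (b) for $j-1$, the expression (4) is at least $\frac14(\tau_{j-1}^2-5R_j^2)$. This exceeds $\frac14\tau_j^2$, because $\tau_{j-1}\ge1000R_j$.

Otherwise, choose $F$ as in (7). Then $|F-e|>\tau_j$ for all $e\in E_j$. Apply (8) with the point $e$ nearest to $u-v$. By (6) and $|v|\le|r|/10$,
$$\Phi(v,u)\ge r^2-2\delta r+\tfrac32\delta^2-\tfrac12vr\ge\tfrac13r^2-\tfrac1{20}r^2\ge\tfrac14\tau_j^2.$$
The same bound holds for $\Phi(v',u')$, and (7) finishes the proof. $\square$

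### 5.2 Realizing Chain Programs by Pipes

The dead ends will supply the functions $H_j$, and the pipes of the main line will supply the $\psi_j$. Both the products $tu_j$ and the term $t^2$ come from the potential loss function.

**Proposition 5.2** *Let $J_1,\dots,J_K$ be chain programs of a common length $L$, with $K\ge2$ and with the end variables fixed at zero. Let $\bar t\ge1$ and $\zeta>0$ be rational. In polynomial time, one can construct a rational number $C_0$ and an instance of (1) with circuit rank $K-1$, a single source and $KL$ dead ends, such that:*

*(a) The feasible solutions correspond bijectively to the tuples $(t_i,u^i)_{i=1}^K$ with $\sum_it_i=0$, $t_i\le\bar t$ and $u^i$ admissible for $J_i$. All flows are positive.*

*(b) The cost of such a solution differs from $C_0+\sum_iJ_i(t_i,u^i)$ by at most $\zeta$.*

**Proof** *Network.* We join a source $o$ to a sink $d$ by $K$ internally disjoint lines. We describe one line and drop its index. It visits $o,v_*,v_0,v_1,\dots,v_L=d$, and its arcs point in this direction. Each of $v_*,v_1,\dots,v_{L-1}$ feeds its own dead end, which has demand one and potential fixed at zero. The sink has demand $K$.

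Put $\xi_j=L+1-j$, and let $\varepsilon>0$ be a small number chosen at the end. The flows on the line can be written as

- $\xi_0+\varepsilon t$ on $(o,v_*)$,
- $\xi_1+\varepsilon t$ on $(v_*,v_0)$,
- $\xi_j+\varepsilon t$ on pipe $j=(v_{j-1},v_j)$, for $1\le j\le L$.

Flow conservation means $\sum_it_i=0$. An upper flow bound on $(o,v_*)$ imposes $t\le\bar t$, and hence $|t|\le K\bar t$. All other flow bounds are chosen redundant. We take $\varepsilon$ so small that all flows are positive and $(1+\varepsilon t/\xi_j)^\alpha\in[\frac34,\frac54]$ for all $j$.

*Potentials and resistances.* Let $D\ge1$ be at least four times every $B_j$ of every line. Fix $\pi_o=(L+4)D$. Write $\pi_{v_j}=(L+1-j)D+u_j$, and impose $|u_j|\le B_j$ and $u_0=u_L=0$ through the potential bounds. The loss along pipe $j$ is
$$\Delta_j=D-(u_j-u_{j-1})\in[D/2,3D/2].$$
By (1a), its scaled resistance $\eta_j:=\xi_j^\alpha y_j$ equals $\Delta_j(1+\varepsilon t/\xi_j)^{-\alpha}$. We allow $\eta_j\in[D/4,2D]$.

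The pipe $(o,v_*)$ has the fixed resistance $D/\xi_0^\alpha$, and we allow $\pi_{v_*}\in[(L+2)D,(L+4)D]$. On $(v_*,v_0)$, we allow $\xi_1^\alpha y\in[D,3D]$. A dead-end pipe at a node $v$ carries unit flow, so its resistance equals $\pi_v$, and we give it the same range as $\pi_v$. None of these ranges restricts $(t,u)$ any further, and $(t,u)$ determines all variables of the line. This proves (a).

*Costs.* Let $\Omega$ bound $\sum_j|w_j|$ on every line, and put $\kappa=2\xi_1\Omega+1$. Choose $\kappa_1,\dots,\kappa_L$ with mean $\kappa$ and $\kappa_{j+1}-\kappa_j=w_j$. Then $|\kappa_j-\kappa|\le\Omega$. Set
$$f_j=\frac{\kappa_j\xi_j}{\alpha\varepsilon},\qquad M=\frac{2\xi_0^2}{\alpha(\alpha-1)\varepsilon^2}.$$
The choice of $\kappa$ ensures that $f_j\ge1/(\alpha\varepsilon)$ and $f_j-f_{j+1}\ge1/(\alpha\varepsilon)$. Up to additive constants, we assign the following costs.

| Pipe | Cost |
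|---|---|
| pipe $j$ | $\psi_j(D-\eta_j)-f_j\eta_j$ |
| dead-end pipe at $v_j$ | $H_j(u_j)-(f_j-f_{j+1})u_j$ |
| dead-end pipe at $v_*$ | $M(\pi_o-\pi_{v_*})/D$ |
| $(v_*,v_0)$ | $-\varepsilon\xi_1^\alpha y$ |

Each entry is a convex piecewise linear function of the resistance of its pipe. It is decreasing once $1/(\alpha\varepsilon)$ exceeds the absolute values of all slopes of the $H_j$ and $\psi_j$. We choose the constants so that $C_a(\overline y_a)=0$.

*Expansion in $\varepsilon$.* Taylor's theorem gives
$$\psi_j(D-\eta_j)-f_j\eta_j=\psi_j(u_j-u_{j-1})-f_j\Delta_j+\kappa_jt\Delta_j+O(\varepsilon),$$
$$M\frac{\pi_o-\pi_{v_*}}{D}=M\Big(1+\frac{\varepsilon t}{\xi_0}\Big)^\alpha=M+\frac{2\xi_0}{(\alpha-1)\varepsilon}\,t+t^2+O(\varepsilon).\tag{9}$$
Since $u_0=u_L=0$, summation by parts yields
$$-\sum_{j=1}^Lf_j\Delta_j=\text{const}+\sum_{j=1}^{L-1}(f_j-f_{j+1})u_j,\qquad\sum_{j=1}^L\kappa_j\Delta_j=L\kappa D+\sum_{j=1}^{L-1}w_ju_j.$$
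The first sum cancels the large linear terms of the dead-end pipes. The line therefore costs
$$\text{const}+\Gamma t+J(t,u)+O(\varepsilon),\qquad\Gamma=L\kappa D+\frac{2\xi_0}{(\alpha-1)\varepsilon}.$$
The coefficient $\Gamma$ is the same on all lines, so the terms $\Gamma t_i$ sum to zero.

The factors hidden in $O(\varepsilon)$ are bounded by a polynomial in $K,L,\bar t,D,\kappa$ and the largest absolute slope of the $\psi_j$. Hence we can choose $\varepsilon$ of polynomial encoding length such that the absolute values of all error terms sum to at most $\zeta$. With $C_0$ equal to the sum of the constants, this proves (b). $\square$

### 5.3 Reduction from Subset Sum

As in the known lower bounds for $d$-SUM, see, e.g., [20], we group the choices into blocks and list each block explicitly. The gain is that one line now handles $m$ blocks.

**Proposition 5.3** *Let $K\ge2$, $m\ge1$ and $P=\lfloor K/2\rfloor$. Consider a Subset Sum instance as in Theorem 3.2, and put $\rho=\lceil n/(Pm)\rceil$. In time $(K3^m2^\rho n)^{O(1)}$, it can be transformed into an equivalent instance of the decision problem with circuit rank $K-1$ and fewer than $2K3^m$ dead ends.*

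**Proof** Pad the items with zeros and split them into $Pm$ blocks of $\rho$ items. List the subset sums of block $l$ as $a_l(i)$, $0\le i<2^\rho$, and subtract the target from all entries of the first list. The answer is yes if and only if $\sum_la_l(i_l)=0$ for some choice of indices.

Let $A=1+\sum_l\max_i|a_l(i)|$ and $\sigma_l=4A(10^62^\rho)^{Pm+1-l}$. Define
$$E_l^+=\{\sigma_li+a_l(i):0\le i<2^\rho\},\qquad E_l^-=\{-\sigma_li:0\le i<2^\rho\}.$$
Both sequences are separated, with $h_l=\sigma_l/2\ge200$ and $R_l=2^\rho\sigma_l$. Cut each of them into $P$ groups of $m$ consecutive sets. If $K$ is odd, add one group whose sets all equal $\{0\}$. Let $S^1,\dots,S^K\subset\mathbb Z$ be the sumsets of the groups.

An element of $S^1+\dots+S^K$ has the form
$$\sum_l\sigma_l(i_l-i_l')+\sum_la_l(i_l).$$
If $l$ is the first index with $i_l\ne i'_l$, its term has absolute value at least $\sigma_l$, whereas all other terms together are smaller. Hence zero belongs to $S^1+\dots+S^K$ if and only if the answer is yes.

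Apply Proposition 5.1 to each group, and then Proposition 5.2 with $\bar t=2R_1$ and $\zeta=1/(3K^2)$. If the answer is yes, we can choose $t_i\in S^i$ with sum zero, and the optimal value is at most $C_0+\zeta$.

If the answer is no, consider any $t_i$ with sum zero. The points of the $S^i$ nearest to them add up to a nonzero integer, so $\operatorname{dist}(t_i,S^i)\ge1/K$ for some $i$. The value of that chain program is at least $1/K^2$, and the others are nonnegative. The optimal value is then at least $C_0+2\zeta$. We use the threshold $C_0+\zeta$. $\square$

**Theorem 5.1** *Let $\alpha\ge2$ be a fixed integer, and assume ETH. There are constants $\gamma>0$ and $c_0$ such that the following holds for every fixed $k\ge1$.*

*(i) The decision problem on networks of circuit rank $k$ cannot be solved in time $O(N^{\gamma k\log N})$.*

*(ii) Let $\ell\ge0$ be fixed with $k\log(2+\ell/k)\ge c_0$. The decision problem on networks of circuit rank $k$ with at most $\ell$ dead ends cannot be solved in time $O(N^{\gamma k\log(2+\ell/k)})$.*

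*Both statements hold for networks with a single source in which every feasible flow is positive on all arcs.*

**Proof** Put $K=k+1$, so that $P\ge k/2$. Below, $C$ is a constant that depends only on $\alpha$, and $n$ is large compared with $k$ and, in (ii), with $\ell$.

(i) Apply Proposition 5.3 with $m=\lceil\sqrt{n/P}\rceil$. Then $\rho\le m$ and $km^2\le4n$. Both $N$ and the time of the reduction are at most $2^{Cm}$. An algorithm as in (i) would solve Subset Sum in time $O(2^{Cm}+2^{4C^2\gamma n})$. For small $\gamma$, this contradicts Theorem 3.2.

(ii) First let $\ell\ge6K$. Apply Proposition 5.3 with the largest $m$ such that $2K3^m\le\ell$. Then $m\ge1$ and $\lambda\le14\cdot3^m$, so $\log\lambda\le6m$. Both $N$ and the time of the reduction are at most
$$2^{Cn/(Pm)}\le2^{12Cn/(k\log\lambda)}.\tag{10}$$

Now let $\ell<6K$, so that $\log\lambda<4$. Here an elementary construction without dead ends suffices. Split the items into $K$ blocks of at most $\lceil n/K\rceil$ items, and let $E_i$ be the set of subset sums of block $i$, each increased by one. Join two nodes with fixed potentials $1$ and $0$ by $K$ parallel pipes, and let the demand be the target plus $K$. The frontier $C_i$ has the breakpoints $(e^{-\alpha},e-1)$ for $e\in E_i$.

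By (1a), we have $x_i=y_i^{-1/\alpha}$. This function of $y_i$ is strictly convex, so $C_i(y_i)\ge x_i-1$, with equality if and only if $x_i\in E_i$. Hence a solution whose cost is at most the target exists if and only if the answer is yes. The size and the construction time are at most $2^{Cn/K}$, which is below the right-hand side of (10).

In both cases, an algorithm as in (ii) would solve Subset Sum in time $O(2^{12Cn/c_0}+2^{12C\gamma n})$. For large $c_0$ and small $\gamma$, this again contradicts Theorem 3.2. $\square$

**Remark 5.1** Statement (i) also holds for every fixed rational $\alpha=\alpha_1/\alpha_2>1$, including the Hazen–Williams exponent. In Proposition 5.2, take $\xi_j=(L+1-j)^{\alpha_2}$, so that $\xi_j^\alpha$ is an integer. Let $v_j$ itself consume $\xi_j-\xi_{j+1}-1\ge0$ units for $1\le j<L$, and let $v_*$ consume $\xi_0-\xi_1-1$ units. The rest of the proof is unchanged. We do not claim Theorem 4.1 for noninteger exponents. $\square$

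In summary, under ETH the best exponent is of order $k\log(2+\ell/k)$ whenever this quantity exceeds a constant. With unrestricted dead ends, it is of order $k\log N$ for each fixed $k$.

## 6 Consequences for Spatial Branch-and-Bound

The same networks give lower bounds that need no complexity assumption. Consider a box in the variables $(x,y,\pi)$. Its *envelope relaxation* restricts (1) to the box and replaces each equation (1a) by
$$\operatorname{vex}_{D_a}[f](x_a,y_a)\le\pi_v-\pi_w\le\operatorname{cave}_{D_a}[f](x_a,y_a).$$
Here $f(x,y)=y\,g(x)$, and $D_a$ is the range of $(x_a,y_a)$ in the box. The relaxations used in [14] are at most as strong as this one.

**Proposition 6.1** *For every $m\ge1$, there is a feasible instance of (1) with circuit rank one and $N=2^{O(m)}$ that has the following properties.*

*(i) It has at least $2^{m^2}=N^{\Omega(\log N)}$ local minima with pairwise different flows.*

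*(ii) Suppose that a family of boxes covers the feasible set, and that each of their envelope relaxations is infeasible or has value at least $\mathrm{OPT}-1$. Then the family has at least $2^{m^2}$ members.*

**Proof** Use the construction of Proposition 5.3 with $K=2$, $\rho=m$ and all $a_l(i)=0$. Then $\zeta=1/12$ and $S^2=-S^1$. The flow is described by the single parameter $t=t_1=-t_2$. The set $S^1$ has $2^{m^2}$ elements, which are at least $10^6$ apart. Moreover, $\mathrm{OPT}\ge C_0-\zeta$.

(i) Let $t^*\in S^1$. For $|t-t^*|\le1$, the least cost of a solution with parameter $t$ is within $\zeta$ of $C_0+2(t-t^*)^2$. The minimum over the compact set of all solutions with $|t-t^*|\le1$ is therefore attained with $|t-t^*|<1$. It is a local minimum of (1).

(ii) For each $t\in S^1$, choose a solution with parameter $t$ and cost at most $C_0+\zeta$. Suppose that one box contains the solutions for $t\ne t'$. Their midpoint is feasible for the envelope relaxation and costs at most $C_0+\zeta$.

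On both lines, replace $\pi_{v_*}$ and the resistances of the two pipes leaving $v_*$ by their exact values for the parameter $(t+t')/2$. These quantities are monotone functions of the parameter alone, so the point stays in the box. The three pipes at $v_*$ now satisfy (1a) exactly, and no other constraint is affected.

The costs of these pipes are linear in their resistances, so before the replacement they were the averages of the costs at $t$ and $t'$. By (9), the replacement lowers the total cost by at least $\frac12(t-t')^2-2\zeta$. The relaxation thus has value below $\mathrm{OPT}-1$, a contradiction. Each box therefore contains at most one of the chosen solutions. $\square$

Statement (ii) applies to the leaves of any search that branches on variables and takes its dual bounds from the envelope relaxation. The search may also use any bound tightening that retains all feasible points. Cuts that couple several pipes and reductions based on an objective cutoff are not covered.

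## 7 Conclusion

We determined how the worst-case complexity of split-pipe expansion planning depends on the circuit rank $k$ and the number $\ell$ of dead ends. For a fixed integer exponent $\alpha\ge2$, the problem can be solved exactly in time $N^{O(k\log(2+\ell/k))}$, and under ETH the exponent cannot be improved by more than a constant factor. A single cycle with dead ends already requires quasi-polynomial time under this hypothesis, even when all flow directions are known.

The lower bounds use efficient frontiers that are tailored to each pipe, and they rely on cost differences that are very small relative to the data. They make no statement about a fixed relative tolerance. It remains open whether they persist when all frontiers come from one fixed catalog of commercial diameters.
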